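# Multivariate Rational Inattention: A Short Proof of the Semidefinite Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miao, Wu, and Young represent the finite-horizon linear-quadratic-Gaussian problem of information choice as a dynamic semidefinite program. We give a short, self-contained proof under their assumptions of positive definite innovation covariances and positive semidefinite loss matrices. One regression and one use of Bayes' rule lead to the representation, convexity of their auxiliary value function, and uniqueness of the optimal posterior covariance. The February 2020 version of their theorem also asserts that this function is strictly convex. That assertion is false in general, and we determine exactly when it holds. We also derive their reverse water-filling formula for equally persistent stationary states from a single identity.

*Keywords:* Rational Inattention, Semidefinite Program, Bayes' Rule, Reverse Water-Filling

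*JEL Classifications:* C61, D83.

## 1 Introduction

A decision maker who cannot follow everything has to choose what to learn. In the linear-quadratic-Gaussian (LQG) models of rational inattention (RI) proposed by Sims (2003), this amounts to choosing a sequence of posterior covariance matrices. The cost of information is a difference of two concave functions of these matrices, so the problem is not visibly convex. The main theorem of Miao, Wu, and Young (2020, Proposition 2), henceforth MWY, recasts the finite-horizon problem as a recursion of convex semidefinite programs. It assumes that the innovation covariances are positive definite and the loss matrices are positive semidefinite.[^1]

Our first contribution is a simpler proof under the same assumptions. We regress today's state on tomorrow's. The covariance of the residual is the largest matrix allowed by MWY's matrix inequality. Bayes' rule, written at the point where tomorrow's state is zero, gives the determinant of this covariance and shows that it identifies today's posterior. These facts yield the representation, convexity, and uniqueness together. We never need a formula for the residual covariance. We also prove that the minima in the recursion are attained, which MWY take for granted.

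Our second contribution is a correction. MWY state that their auxiliary value function is *strictly* convex. This part of the theorem cannot be proved, because the function can be constant. We prove all the rest. We then show that strict convexity holds at a given date exactly when the current loss matrix is zero and the preceding transition matrix is invertible.

Our third contribution concerns MWY's principal closed-form result, the reverse water-filling formula for stationary states with a common persistence parameter and a positive definite innovation covariance (their Proposition 4). We write the objective as a weighted sum of scalar objectives and read off the unique minimizer.

We turn to earlier work. The matrix inequality comes from Tanaka, Kim, Parrilo, and Mitter (2017). Their derivation, which MWY follow, uses the matrix determinant lemma, the matrix inversion formula, and a Schur complement. MWY obtain convexity separately from a result of Diggavi and Cover (2001). Kim and Kim (2006) deduce that result from Davis's theorem on spectral functions. The supplement to Miao, Wu, and Young (2022) computes a Hessian in Kronecker form instead.

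Two papers are closest to ours. Kim (2015) derives a static representation from the same three matrix identities. He then obtains convexity by averaging feasible points, and strict convexity from injectivity of the optimal slack matrix. We borrow this argument. Li, Tanaka, and Kim (2026, Theorem 4) allow singular innovations and avoid the inversion formula. They change coordinates using a basis of a null space and evaluate a block determinant in two ways. Their derivation does not address uniqueness.

Regression is the probabilistic counterpart of a Schur complement, so our saving over a combination of these two papers is smaller than our saving over MWY. It is that one equality between densities replaces both the block determinant calculation and the separate inversion that gives injectivity. Injectivity is what delivers uniqueness when there is no discounting.

The devices themselves are classical. Regressing a state on its successor underlies Kalman smoothing (Rauch, Tung, and Striebel (1965)). Evaluating Bayes' rule at a convenient point is familiar from Chib (1995), and Cover and Thomas (1988) use Gaussian vectors to study determinants. The weights in our water-filling proof are those used by Hoffman and Wielandt (1953). For related water-filling results, see Kőszegi and Matějka (2020) in the static case and Stavrou and Skoglund (2022) for certain Gauss–Markov sources.

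[^1]: Proposition numbers attributed to MWY, and our remarks on errors, refer only to the February 2020 version.

## 2 LQG Control Problems with Rational Inattention

An $n$-dimensional state follows $x_{t+1}=A_tx_t+B_tu_t+\epsilon_{t+1}$, with independent innovations $\epsilon_{t+1}\sim N(0,W_t)$. The initial state is Gaussian with covariance $\Sigma_{-1}\succ0$. The decision maker designs linear Gaussian signals and bases the control $u_t$ on their history. Losses are quadratic, the discount factor is $\beta\in(0,1]$, and information costs $\lambda>0$ per nat. We write $c=\lambda/2$.

If the posterior covariance at date $t$ is $\Sigma$, the prior covariance at date $t+1$ is
$$
X_t(\Sigma)=A_t\Sigma A_t'+W_t.
$$
We set $A_{-1}=I$ and $W_{-1}=0$, so that $X_{-1}(\Sigma_{-1})=\Sigma_{-1}$. Certainty equivalence leaves the following problem, in which the given matrix $\Omega_t\succeq0$ prices estimation errors.

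**Problem 1** *(Optimal information structure)*
$$
\min_{\{\Sigma_t\}}\ \sum_{t=0}^T\beta^t\Big\{\operatorname{tr}(\Omega_t\Sigma_t)+c\big[\log\det X_{t-1}(\Sigma_{t-1})-\log\det\Sigma_t\big]\Big\}
$$
*subject to the no-forgetting constraints $0\prec\Sigma_t\preceq X_{t-1}(\Sigma_{t-1})$ for $t=0,\dots,T$.*

This is MWY's Problem 3, the subject of their theorem. Nothing below uses the underlying control problem.

## 3 Dynamic Semidefinite Programming

### 3.1 Finite-Horizon Case

MWY define auxiliary value functions on positive definite matrices by the recursion
$$
J_t(\Sigma_{t-1})=\min\big\{f_t(\Sigma):\ 0\prec\Sigma\preceq X_{t-1}(\Sigma_{t-1})\big\},\tag{1}
$$
where
$$
f_t(\Sigma)=\operatorname{tr}(\Omega_t\Sigma)+c\big[\beta\log\det X_t(\Sigma)-\log\det\Sigma\big]+\beta J_{t+1}(\Sigma).\tag{2}
$$
Their terminal objective is $f_T(\Sigma)=\operatorname{tr}(\Omega_T\Sigma)-c\log\det\Sigma$. Since $A_T$ and $W_T$ do not enter Problem 1, we can include this case in (2) by setting
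$$
A_T=0,\qquad W_T=I,\qquad J_{T+1}=0.
$$
In terms of $\mathcal V_t=J_t+c\log\det X_{t-1}$, recursion (1) is the Bellman equation of Problem 1, with $\mathcal V_{T+1}=0$.

The following lemma handles the difference of log-determinants. Appendix A contains the proofs for this section.

**Lemma 1** *Fix $n\times n$ matrices $A$ and $W\succ0$. For every $\Sigma\succ0$,*
$$
\log\det(A\Sigma A'+W)-\log\det\Sigma=\min_{\Pi\succ0}\ \{\log\det W-\log\det\Pi\},
$$
*where the minimum is subject to*
$$
\begin{bmatrix}\Sigma-\Pi&\Sigma A'\\ A\Sigma&A\Sigma A'+W\end{bmatrix}\succeq0.\tag{3}
$$
*The minimizer $S(\Sigma)$ is unique, and the map $\Sigma\mapsto S(\Sigma)$ is one-to-one.*

The matrix $S(\Sigma)$ is the uncertainty about today's state that would remain if tomorrow's state were revealed. We can now state the main result.

**Proposition 1** *Let $W_t\succ0$ and $\Omega_t\succeq0$ for $t=0,\dots,T$. At each of these dates:*

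*(i) For every $\Sigma_{t-1}\succ0$, the minimum in (1) is attained at a unique matrix $h_t(\Sigma_{t-1})$.*

*(ii) The function $J_t$ satisfies*
$$
\begin{aligned}
J_t(\Sigma_{t-1})=\min_{\Sigma\succ0,\ \Pi\succ0}\ &\operatorname{tr}(\Omega_t\Sigma)-c(1-\beta)\log\det\Sigma\\
&+c\beta(\log\det W_t-\log\det\Pi)+\beta J_{t+1}(\Sigma)
\end{aligned}\tag{4}
$$
*subject to $\Sigma\preceq X_{t-1}(\Sigma_{t-1})$ and to (3) with $(A,W)=(A_t,W_t)$.*

*(iii) The function $J_t$ is convex. That is, for $\Theta_0,\Theta_1\succ0$ and $\theta\in(0,1)$,*
$$
J_t\big((1-\theta)\Theta_0+\theta\Theta_1\big)\le(1-\theta)J_t(\Theta_0)+\theta J_t(\Theta_1).\tag{5}
$$
*The inequality is strict whenever $h_t(\Theta_0)\ne h_t(\Theta_1)$.*

### 3.2 Strict Convexity

MWY assert that (5) is strict whenever $\Theta_0\neq\Theta_1$. For a counterexample, take $n=1$, $T\ge1$, $\lambda=2$, and $A_{T-1}=W_{T-1}=\Omega_T=1$. Then
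$$
J_T(\sigma)=\min_{0<s\le\sigma+1}(s-\log s)=1\qquad\text{for all }\sigma>0.
$$
The previous posterior enters (1) only through the constraint, and here the constraint never binds. The next result shows that strict convexity usually fails.

**Proposition 2** *Under the assumptions of Proposition 1, fix $t\in\{0,\dots,T\}$. Then $J_t$ is strictly convex on the positive definite matrices if and only if $\Omega_t=0$ and $A_{t-1}$ is invertible.*

The correction does not affect the use of (4) as a solution method. By Proposition 1, each stage is a convex program with a unique solution.

### 3.3 Golden Rule of Information Structure

For time-invariant coefficients, MWY also study a static problem that minimizes the steady-state loss.

**Problem 2** *(Golden rule)*
$$
\min_{\Sigma}\ \operatorname{tr}(\bar\Omega\Sigma)+c\big[\log\det(A\Sigma A'+W)-\log\det\Sigma\big]
$$
*subject to $0\prec\Sigma\preceq A\Sigma A'+W$.*

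In their control problem $\bar\Omega=\Omega+(1-\beta)A'PA$, where $P\succeq0$ solves the full-information Riccati equation. In their tracking problem $\bar\Omega=\Omega$. We allow any $\bar\Omega\succeq0$. The next two results correspond to their Propositions 3 and 4.

**Proposition 3** *Let $W\succ0$ and $\bar\Omega\succeq0$. A matrix $\Sigma$ solves Problem 2 if and only if, together with some $\Pi$, it solves*
$$
\min_{\Sigma\succ0,\ \Pi\succ0}\ \operatorname{tr}(\bar\Omega\Sigma)+c(\log\det W-\log\det\Pi)
$$
*subject to $\Sigma\preceq A\Sigma A'+W$ and (3).*

For the closed form, write $W^{1/2}\bar\Omega W^{1/2}=U\operatorname{diag}(d_1,\dots,d_n)U'$ with $U$ orthogonal.

**Proposition 4** *Let $W\succ0$, $\bar\Omega\succeq0$, and $A=\rho I$ with $|\rho|<1$. The unique solution to Problem 2 is*
$$
\Sigma=W^{1/2}U\operatorname{diag}(\hat z_1,\dots,\hat z_n)U'W^{1/2},
$$
*where*
$$
\hat z_i=\min\Big\{\frac1{1-\rho^2},\,z_i^*\Big\},\qquad z_i^*=\frac{\lambda}{d_i+\sqrt{d_i^2+2\rho^2\lambda d_i}},
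$$
*and $z_i^*=+\infty$ if $d_i=0$.*

For $\rho\ne0$ and $d_i>0$, we have $z_i^*=\big(\sqrt{1+2\rho^2\lambda/d_i}-1\big)/(2\rho^2)$, which is MWY's expression. Their proof passes to an auxiliary matrix and applies Hadamard's inequality with its diagonal held fixed. That step needs a further argument when $\rho\ne0$, because the trace term then depends on the off-diagonal entries as well. Our proof uses neither an auxiliary matrix nor a determinant inequality, and it is independent of Lemma 1.

## 4 Conclusion

With positive definite innovations, the optimal slack matrix in the semidefinite program is the covariance of the current state given the next one. Taking this as its definition lets Bayes' rule do the work of the matrix identities. The finite-horizon problem then has a unique optimal sequence of posterior covariances and convex auxiliary value functions, although these functions are seldom strictly convex.

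# Appendix

## A Proofs

Besides elementary properties of Gaussian vectors, we use two textbook facts. First, a finite convex function on an open convex set is continuous. Second, $\log\det$ is strictly concave and strictly increasing on the positive definite matrices. The second fact reduces to the scalar case, because one congruence diagonalizes any two such matrices.

**Proof of Lemma 1:** Take independent $x\sim N(0,\Sigma)$ and $\epsilon\sim N(0,W)$, and let $y=Ax+\epsilon$. The pair $(x,y)$ is a nondegenerate Gaussian vector, and $y$ has covariance $X=A\Sigma A'+W$. Regress $x$ on $y$:
$$
x=Ky+e,\qquad e\sim N(0,S)\text{ independent of }y,\qquad S\succ0.
$$
The quadratic form of the matrix in (3), evaluated at $(a,b)$, is
$$
\operatorname{Var}(a'x+b'y)-a'\Pi a=a'(S-\Pi)a+\operatorname{Var}\big((K'a+b)'y\big).
$$
The last term is nonnegative and vanishes at $b=-K'a$. Thus (3) says exactly that $\Pi\preceq S$, and the unique minimizer is $\Pi=S$.

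Let $\phi_M$ denote the $N(0,M)$ density. Factoring the continuous joint density of $(x,y)$ in both orders at the point $(\xi,0)$ gives
$$
\phi_\Sigma(\xi)\,\phi_W(-A\xi)=\phi_X(0)\,\phi_S(\xi).\tag{6}
$$
At $\xi=0$ this reads $\det\Sigma\,\det W=\det X\,\det S$, which gives the claimed minimum value. Equation (6) also shows that $\phi_\Sigma$ is the probability density proportional to $\phi_S(\xi)/\phi_W(-A\xi)$. Hence $S$ determines $\Sigma$. Q.E.D.

**Proof of Proposition 1:** We argue backward in $t$. Suppose that $J_{t+1}$ is finite and convex and that $\mathcal V_{t+1}\ge0$. This holds for $t=T$.

*Attainment.* The function $f_t$ is continuous, and $\mathcal V_{t+1}\geq 0$ gives
$$
f_t(\Sigma)\ge\operatorname{tr}(\Omega_t\Sigma)-c\log\det\Sigma\ge-c\log\det\Sigma.\tag{7}
$$
For small enough $\delta>0$, we may therefore restrict (1) to the compact set where $0\preceq\Sigma\preceq X_{t-1}(\Sigma_{t-1})$ and $\det\Sigma\ge\delta$. So the minimum is attained. By (7), it is at least $-c\log\det X_{t-1}(\Sigma_{t-1})$, and hence $\mathcal V_t\ge0$.

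*Representation.* By Lemma 1, minimizing the objective in (4) over $\Pi$ gives $f_t(\Sigma)$. This proves (ii). It also shows that the optimal pairs in (4) are the pairs $(\Sigma,S(\Sigma))$ with $\Sigma$ optimal in (1).

*Convexity and uniqueness.* Take any optimal pairs $(\Sigma^0,\Pi^0)$ at $\Theta_0$ and $(\Sigma^1,\Pi^1)$ at $\Theta_1$. The constraints of (4) are matrix inequalities that are affine in $(\Sigma_{t-1},\Sigma,\Pi)$. So the average of the two pairs, with weights $1-\theta$ and $\theta$, is feasible at $(1-\theta)\Theta_0+\theta\Theta_1$. The objective in (4) is convex, and (5) follows.

If $\Sigma^0\ne\Sigma^1$, then $\Pi^0\ne\Pi^1$ by Lemma 1, and the term $-c\beta\log\det\Pi$ makes (5) strict. Strict inequality is impossible when $\Theta_0=\Theta_1$, so the minimizer is unique. This proves (i) and (iii) and completes the induction. Q.E.D.

**Proof of Proposition 2:** Each $J_\tau$ is nonincreasing in the order $\preceq$, since a larger argument relaxes the constraint in (1). Write $A=A_{t-1}$. There are three cases.

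*$A$ is singular.* Choose $v\ne0$ with $Av=0$. Then $J_t(I+svv')$ is constant in $s\ge0$.

*$A$ is invertible and $\Omega_t\ne0$.* Let $X=X_{t-1}(rI)=rAA'+W_{t-1}$. Since $\operatorname{tr}(\Omega_tAA')>0$, the first inequality in (7) shows that $f_t(X)\to\infty$ as $r\to\infty$. But $J_t(rI)\le J_t(I)$ for $r\ge1$. We can thus fix $r$ such that $\Sigma^*=h_t(rI)$ differs from $X$.

Put $\Delta=A^{-1}(X-\Sigma^*)(A')^{-1}\ne0$. For all small $s\ge0$, we have $rI-s\Delta\succ0$ and
$$
\Sigma^*\preceq X_{t-1}(rI-s\Delta)=(1-s)X+s\Sigma^*\preceq X.
$$
The feasible set has shrunk but still contains $\Sigma^*$. Hence $J_t$ is constant along this segment.

*$A$ is invertible and $\Omega_t=0$.* Take an optimal pair $(\Sigma,\Pi)$ in (4), and replace $\Sigma$ by its upper bound $X=X_{t-1}(\Sigma_{t-1})$. The matrix in (3) increases by
$$
\begin{bmatrix}I\\A_t\end{bmatrix}(X-\Sigma)\begin{bmatrix}I&A_t'\end{bmatrix}\succeq0,
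$$
so the new pair is feasible. The objective does not rise, because $-\log\det$ and $J_{t+1}$ are nonincreasing. By uniqueness, $h_t=X_{t-1}$. This map is one-to-one, so Proposition 1(iii) gives strict convexity. Q.E.D.

**Proof of Proposition 3:** By Lemma 1, minimizing over $\Pi$ leaves Problem 2. Q.E.D.

**Proof of Proposition 4:** On the interval $0<z\le1/(1-\rho^2)$, define
$$
g_i(z)=d_iz+c\log(\rho^2+1/z).
$$
The derivative $d_i-c/(z+\rho^2z^2)$ is negative for $z<z_i^*$ and positive for $z>z_i^*$. Thus $\hat z_i$ is the unique minimizer of $g_i$.

Let $u_1,\dots,u_n$ be the columns of $U$. Given $\Sigma\succ0$, write
$$
Z=W^{-1/2}\Sigma W^{-1/2}=\sum_jz_jv_jv_j'
$$
with $v_1,\dots,v_n$ orthonormal. Feasibility means that $z_j\le1/(1-\rho^2)$ for all $j$. The weights $p_{ij}=(u_i'v_j)^2$ sum to one over either index. Hence, for feasible $\Sigma$, the objective equals
$$
\sum_{i,j}p_{ij}d_iz_j+c\sum_j\log(\rho^2+1/z_j)=\sum_{i,j}p_{ij}\,g_i(z_j)\ \ge\ \sum_ig_i(\hat z_i).
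$$
Equality holds if and only if $(z_j-\hat z_i)\,v_j'u_i=0$ for all $i$ and $j$, that is, if and only if $Zu_i=\hat z_iu_i$ for all $i$. This singles out the stated matrix, which is feasible. Q.E.D.

## B The Case of $W\succeq0$

The same argument applies to singular innovations if we regress a different vector on tomorrow's state. The change of coordinates, and the resulting matrix inequality, are essentially those of Li, Tanaka, and Kim (2026).

Suppose that $A_tA_t'+W_t\succ0$, and write $W_t=M_tM_t'$ with $M_t$ square. Then $[A_t\ \ M_t]$ has rank $n$, so it can be completed to an invertible $2n\times2n$ matrix
$$
G_t=\begin{bmatrix}E_t&D_t\\A_t&M_t\end{bmatrix}.
$$

**Proposition 5** *Let $W_t\succeq0$, $A_tA_t'+W_t\succ0$, and $\Omega_t\succeq0$ for $t=0,\dots,T$. Then the minimum in (1) is attained and $J_t$ is convex. Representation (4) holds with $\log\det W_t$ replaced by $2\log|\det G_t|$ and (3) replaced by*
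$$
G_t\begin{bmatrix}\Sigma&0\\0&I\end{bmatrix}G_t'\succeq\begin{bmatrix}\Pi&0\\0&0\end{bmatrix}.\tag{8}
$$
*If $\beta<1$, the minimizer is unique.*

**Proof:** Drop the time subscripts. Take independent $x\sim N(0,\Sigma)$ and $\eta\sim N(0,I)$, and let $w=Ex+D\eta$ and $y=Ax+M\eta$. The left side of (8) is the covariance of $(w,y)$. Regress $w$ on $y$, with residual covariance $S\succ0$. The variance calculation in Lemma 1 shows that (8) is equivalent to $\Pi\preceq S$. The density of $(w,y)$ at the origin is
$$
|\det G|^{-1}\phi_\Sigma(0)\phi_I(0)=\phi_X(0)\phi_S(0),
$$
so $\log\det X-\log\det\Sigma=2\log|\det G|-\log\det S$.

The proofs of attainment, the representation, and (5) now apply unchanged. If $\beta<1$, the term $-c(1-\beta)\log\det\Sigma$ makes (5) strict whenever $\Sigma^0\ne\Sigma^1$, which gives uniqueness. Q.E.D.

When $A_t$ is invertible, the choice $E_t=0$ and $D_t=I$ gives MWY's Proposition 7.
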